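# The Price of Myopia in Long Relay Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask how much rate is lost when each relay in a long network sees only $k$ hops. We consider equally spaced nodes on a line, with path loss exponent $\eta\ge2$, Gaussian inputs, decoding at every node in the natural order, and a total power budget of $P$ per node. We first let the number of nodes tend to infinity. The omniscient decode-forward rate $R$ is then determined by the norm of a Hankel matrix, and equals $\frac12\ln(1+\pi^2P)$ in free space. We show that when $P\to\infty$ and $\ln P\ll k\le P^{o(1)}$, the optimized $k$-hop myopic rate of Ong and Motani falls short of $R$ by $(1+o(1))\,G\big(R^2/(\pi^2k)\big)$, for an explicitly defined function $G$. For $R\ll k\ll R^2$, the loss is asymptotically $R^2/(\pi^2k)$ nats, whatever the path loss exponent. A view of order $(\ln P)^2$ is therefore necessary and sufficient for a bounded loss. This requires relays to transmit with opposite signs: with the usual nonnegative power splits, the view must be at least of order $P^{1/(\eta-1)}$.

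## I. INTRODUCTION

A relay in a wireless network benefits from knowing what other nodes do. It can combine their transmissions when it decodes, subtract the signals that it already knows, and transmit coherently with nodes that hold the same message. Each of these operations costs memory and coordination, so in a large network a relay can perform them with only some of the other nodes. The aim of this work is to determine what this restriction costs in rate.

### A. Coding with a Limited View

In the decode-forward (DF) strategy of Xie and Kumar [3], every node takes all other nodes into account. Ong and Motani [1] called this *omniscient coding*. They introduced *$k$-hop myopic coding*, in which a node cooperates over $k$ hops and treats the remaining signals as noise. From computations on five nodes, they suggested that a small view should suffice in large networks. In [2], they proved that the myopic rate stays bounded away from zero as the network grows. These results do not say how close the two rates are in a long network, or how the view should grow with the signal-to-noise ratio (SNR).

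Related work has considered other aspects of the problem. Optimal power allocation for omniscient DF on a line, with a total power constraint and exponential path loss, was found in [4]. The outage probability of myopic DF was studied in [5], with interference between relays ignored. In cellular networks, interference from outside a cooperating cluster is known to cause the rate to saturate [6]. We know of no earlier asymptotic formula for the gap between the myopic and omniscient rates.

### B. Cancelling Interference at the Transmitters

Under $k$-hop coding, each codeword is sent by up to $k$ nodes. In the Gaussian scheme of [1], each node splits its power, and the copies of a codeword all add constructively. This strengthens the codeword at the nodes that use it, but also at the distant nodes for which it is noise. If the copies are given different signs, the distant signal can be cancelled, at some cost to the useful signal. We determine the best trade-off between these two effects.

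Cancellation over the air is a known idea, called interference neutralization [7]. The square in our result has relatives in approximation theory. A polynomial of degree $k$ with bounded coefficients and constant term 1 can be as small as $e^{-\Theta(\sqrt k)}$ on $[0,1]$, and no smaller [8]. Similar square-root laws govern stable approximation and extrapolation from equally spaced samples [9], [10]. Our proofs use classical tools, namely harmonic measure [13] and Hardy spaces [14].

### C. Contributions

Our results concern the regular line network of Section II, with Gaussian inputs and a total power constraint, as its length tends to infinity. The upper bounds apply to the DF rate expressions with these inputs. They are not bounds on capacity.

First, we find the omniscient rate $R_\infty$ in Section III. In Section IV, we reduce the optimization of the myopic rate $R_k$ to a $k$-dimensional eigenvalue problem, under a condition that holds in the regimes we study.

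Next, we prove our main result in Section V. If $P\to\infty$ and $\ln P\ll k\le P^{o(1)}$, then

$$R_\infty-R_k\sim G\!\left(\frac{R_\infty^2}{\pi^2k}\right),$$

where $G$ is defined in (10). We have $G(\tau)\sim\tau$ for large $\tau$. For small $\tau$, the function $G$ is asymptotically linear if $\eta>2$, but $G(\tau)\sim\pi^4/(2\ln^2\tau)$ if $\eta=2$.

In Section VI, we find the view needed for a prescribed loss at high SNR and compare it with the view that power splitting needs. We also consider low SNR and equal individual power constraints.

## II. SYSTEM MODEL

Nodes $1,\dots,T$ lie at the corresponding integer points of a line. Node 1 is the source and node $T$ is the destination. Let $\eta\ge2$ be the path loss exponent, and put $\alpha=\eta/2$. Node $t$ receives

$$Y_t=\sum_{\substack{1\le i\le T-1\\ i\ne t}}|t-i|^{-\alpha}X_i+Z_t,\tag{1}$$

where the $Z_t$ are independent standard Gaussian variables. The node powers may be chosen freely subject to $\sum_iE[X_i^2]\le(T-1)P$. Rates are in nats.

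Let $U_1,\dots,U_{T-1}$ be independent, put $U_j=0$ for all other $j$, and let $X_i$ be a function of $U_i,\dots,U_{i+k-1}$. By [1, Theorem 2] (see also [2]), $k$-hop myopic coding achieves

$$\min_{2\le t\le T}I(U_{t-k},\dots,U_{t-1};Y_t\mid U_t,\dots,U_{t+k-1}).\tag{2}$$

The case $k=T-1$ is omniscient coding.

As in [1], we use Gaussian inputs. Each $U_j$ is a standard Gaussian variable, and node $j-n$ includes the term $a^{(j)}_nU_j$ in its transmitted sum, for $0\le n<k$. We call $a^{(j)}\in\mathbb R^k$ the *beam* of $U_j$. Necessarily $a^{(j)}_n=0$ for $n\ge j$, and we put $a^{(j)}=0$ for $j\notin[1,T-1]$. The total power is $\sum_j\|a^{(j)}\|^2$, where $\|\cdot\|$ denotes the $\ell^2$ norm or the corresponding operator norm. The power splits of [1] are the beams with nonnegative entries.

The *field* of a beam $a$ is

$$\phi_a(x)=\sum_{n=0}^{k-1}a_n|x+n|^{-\alpha},\qquad x\notin[-k+1,0].$$

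Node $j+x$ uses $U_j$ for decoding if $1\le x\le k$, and already knows it if $-k<x\le0$. It treats $U_j$ as noise if $x$ belongs to

$$\mathcal O=\{x\in\mathbb Z:\ x\le-k\ \text{ or }\ x\ge k+1\}.$$

Hence the mutual information in (2) is $\frac12\ln(1+\mathrm{SINR}_t)$, where

$$\mathrm{SINR}_t=\frac{\sum_{x=1}^k\phi_{a^{(t-x)}}(x)^2}{1+\sum_{x\in\mathcal O}\phi_{a^{(t-x)}}(x)^2}.\tag{3}$$

Let $R_{k,T}$ be the maximum of (2) over all choices of beams that meet the power constraint. We study

$$R_k=\limsup_{T\to\infty}R_{k,T},\qquad R_\infty=\lim_{T\to\infty}R_{T-1,T}.$$

Padding every beam with a zero cannot decrease (3), so $R_k$ is nondecreasing in $k$.

## III. OMNISCIENT CODING ON A LONG LINE

Let $H_0$ be the Hankel matrix with entries $(i+j+1)^{-\alpha}$, $i,j\ge0$, and put $\lambda_0=\|H_0\|$. By Hilbert's inequality [11], $\lambda_0\le\pi$, with equality when $\eta=2$. For integers $x\ge1$ we have $\phi_a(x)=(H_0a)_{x-1}$.

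Under omniscient coding the denominator of (3) is 1. Summing over the receivers gives

$$\sum_{t=2}^T\mathrm{SINR}_t\le\sum_j\|H_0a^{(j)}\|^2\le\lambda_0^2(T-1)P.$$

So some node has SINR at most $\lambda_0^2P$.

Conversely, let $\gamma<\lambda_0^2P$. For some $m$ there is a vector $a\in\mathbb R^m$ with $\|a\|^2<P$ and $\sum_{x=1}^m\phi_a(x)^2\ge\gamma$. Use the beam $a$ for all $m<j<T$, send $U_1$ with power $\gamma(2m)^\eta$, and set the other beams to zero. Nodes $t\le2m$ obtain SINR at least $\gamma$ from $U_1$, and later nodes obtain it from the copies of $a$. The power constraint holds for large $T$. We have proved the following.

*Theorem 1:* In the model of Section II,

$$R_\infty=\tfrac12\ln(1+\lambda_0^2P).\tag{4}$$

In particular, $R_\infty=\frac12\ln(1+\pi^2P)$ when $\eta=2$.

## IV. $k$-HOP MYOPIC CODING ON A LONG LINE

In this section $k$ and $P$ are fixed. Define the *signal* and the *leakage* of a beam by

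$$S(a)=\sum_{x=1}^k\phi_a(x)^2,\qquad\Lambda(a)=\sum_{x\in\mathcal O}\phi_a(x)^2,$$

and put

$$\gamma_k=\max_{a\in\mathbb R^k\setminus\{0\}}\frac{P\,S(a)}{\|a\|^2+P\Lambda(a)}\le\pi^2P.\tag{5}$$

This is the best SINR on a doubly infinite line when all beams are equal. We must account for unequal beams and for the two ends of the network.

By the Cauchy–Schwarz inequality, $\phi_a(x)^2\le\|a\|^2g(x)$, where $g(x)=\sum_{n<k}|x+n|^{-\eta}$. The function $g$ is summable over the integers outside $[-k+1,0]$. Summing over these integers, we get

$$\epsilon_M:=\sum_xg(x)\min\{1,|x|/M\}\to0\qquad(M\to\infty).$$

### A. Upper Bound

Suppose that every node has SINR at least $\gamma$, where $\gamma>\gamma_k$. Define weights

$$w_t=\min\{1,\operatorname{dist}(t,\mathbb Z\setminus[2,T])/M\},$$

so that $|w_{j+x}-w_j|\le\min\{1,|x|/M\}$. Clear the denominator in $\mathrm{SINR}_t\ge\gamma$, multiply by $w_t$, and sum over $t$. Grouping the terms by beam gives

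$$\gamma\sum_tw_t\le\sum_jw_j\big[S(a^{(j)})-\gamma\Lambda(a^{(j)})\big]+(1+\gamma)\epsilon_M(T-1)P.$$

By (5), the bracket is at most $\gamma_k\|a^{(j)}\|^2/P$. Therefore

$$\gamma(T-1-2M)\le(T-1)\big[\gamma_k+(1+\gamma)\epsilon_MP\big].\tag{6}$$

For a large fixed $M$, this fails for all large $T$. Hence $R_k\le\frac12\ln(1+\gamma_k)$.

### B. Encoding

Only the source knows $U_1$, so no other node can cancel its leakage. We deal with this by giving the first nodes more power and a different beam. Call $b\in\mathbb R^k$ a *starter* if

$$\phi_b(1)^2>\gamma_k(1+\gamma_k)\Lambda(b).\tag{7}$$

Suppose that a starter exists, and let $0<\gamma<\gamma_k$. Let $Q$ be the quadratic form $S-\gamma\Lambda$. We choose the beams as follows.

1) Choose $a$ with $\|a\|^2<P$ and $Q(a)>\gamma$.

2) Scale $b$ so that $\phi_b(1)^2>\gamma(1+\gamma)(2+\Lambda(b))$. Then $Q(b)>\gamma$. Choose the sign of $b$ so that the bilinear form of $Q$ is nonnegative at $(a,b)$.

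3) For $M>2k$, let $\vartheta_j$ equal $0$ for $j\le M$, equal $\pi/2$ for $j\ge2M$, and be linear in between. Put $b^{(j)}=b\cos\vartheta_j+a\sin\vartheta_j$. Then $Q(b^{(j)})\ge\min\{Q(a),Q(b)\}>\gamma$.

4) Send $U_1$ with power $p=\gamma k^\eta(2+\Lambda(b))$. Use the zero beam for $2\le j\le k$, and the beam $b^{(j)}$ for $k<j<T$.

We have $\|b^{(t-x)}-b^{(t)}\|=O(\min\{1,|x|/M\})$. So the beams with $j>k$ cause interference at most $\Lambda(b^{(t)})+O(\epsilon_M)$ at node $t$, uniformly in $t$ and $T$. For large $M$, there are three cases in (3).

- If $t\le k+1$, the numerator is at least $pk^{-\eta}$ and the denominator is at most $2+\Lambda(b)$.
- If $k+2\le t\le M$, the numerator is at least $\phi_b(1)^2$. The denominator is at most $2+\Lambda(b)+pk^{-\eta}=(1+\gamma)(2+\Lambda(b))$.
- If $t>M$, the numerator is $S(b^{(t)})+O(\epsilon_M)$. The denominator is at most $1+\Lambda(b^{(t)})+O(\epsilon_M)+pM^{-\eta}$.

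In each case $\mathrm{SINR}_t\ge\gamma$. The total power is at most $(T-1)\|a\|^2$ plus a quantity independent of $T$, so the constraint holds for large $T$. Together with (6), this yields the next theorem.

*Theorem 2:* In the model of Section II, $R_k\le\frac12\ln(1+\gamma_k)$. If a starter exists, then

$$\lim_{T\to\infty}R_{k,T}=\tfrac12\ln(1+\gamma_k).\tag{8}$$

## V. THE GAP AT HIGH SNR

### A. The Gap Function

Let $d\mu(s)=s^{\alpha-1}e^{-s}ds/\Gamma(\alpha)$ on $(0,\infty)$. For $\tau\ge0$, define the Hankel matrix

$$H_\tau(i,j)=\int_0^\infty e^{-(i+j)s}e^{-\tau\coth(s/2)}\,d\mu(s),\qquad i,j\ge0.\tag{9}$$

At $\tau=0$ this is the matrix of Section III. Put

$$\lambda(\tau)=\|H_\tau\|,\qquad G(\tau)=\ln\frac{\lambda_0}{\lambda(\tau)}.\tag{10}$$

We identify a sequence $(a_n)\in\ell^2$ with the function $A(z)=\sum a_nz^n$ in the Hardy space $\mathcal H^2$ of the unit disc. Let

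$$u(z)=\frac{1+z}{1-z},\qquad\Theta_\tau(z)=e^{-\tau u(z)}.$$

Then $|\Theta_\tau|\le1$ in the disc, and $u(e^{-s})=\coth(s/2)$. For $A,F\in\mathcal H^2$,

$$(H_0A)_i=\int e^{-is}A(e^{-s})\,d\mu(s),\qquad H_0(\Theta_\tau F)=H_\tau F.\tag{11}$$

Let $H_\tau^{(N)}$ be the leading $N\times N$ section of $H_\tau$. We have $\coth(s/2)\ge2/s$ and $ns/2+2\tau/s\ge2\sqrt{\tau n}$. With $n=i+j+1$, these give $H_\tau(i,j)\le2^\alpha e^{-2\sqrt{\tau N}}H_0(i,j)$ whenever $i+j\ge N$. Hence

$$\lambda(\tau)\le\|H_\tau^{(N)}\|+2^\alpha\pi e^{-2\sqrt{\tau N}}.\tag{12}$$

We also use the theorem of de Bruijn and Wilf [12] that, for $\eta=2$,

$$\|H_0^{(N)}\|=\pi-(1+o(1))\frac{\pi^5}{2\ln^2N}\qquad(N\to\infty).\tag{13}$$

*Lemma 1:* The function $G$ is a concave increasing bijection of $[0,\infty)$. It satisfies $G(\tau)\ge\tau$, and $G(\tau)\sim\tau$ as $\tau\to\infty$. As $\tau\to0$,

$$G(\tau)\sim c_\eta\tau\quad(\eta>2),\qquad G(\tau)\sim\frac{\pi^4}{2\ln^2\tau}\quad(\eta=2),$$

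where $1\le c_\eta<\infty$.

*Proof:* We have

$$\lambda(\tau)=\sup_{\|F\|=1}\int|F(e^{-s})|^2e^{-\tau\coth(s/2)}\,d\mu(s).$$

This is a supremum of log-convex functions, so $G$ is concave. Since $\coth(s/2)\ge1$, the function $G(\tau)-\tau$ is nondecreasing. Taking $F=1$ gives $\lambda(\tau)\ge\mu([s_0,\infty))e^{-\tau\coth(s_0/2)}$ for every $s_0>0$. Thus $G(\tau)/\tau\to1$ at infinity. It remains to prove the formulas at 0, which also give continuity there.

Let $\eta>2$. Then $H_0$ is Hilbert–Schmidt, and it has a nonnegative unit eigenvector $F$ with eigenvalue $\lambda_0$. This vector satisfies

$$\lambda_0F_i\le(i+1)^{1-\alpha}\sum_j\frac{F_j}{i+j+1}.$$

The Hilbert matrix is bounded on $\ell^p$ for $1<p<\infty$ [11]. By Hölder's inequality, $F\in\ell^p$ therefore implies $F\in\ell^{p'}$ whenever $1/p'<1/p+\alpha-1$. After finitely many steps we obtain $F\in\ell^1$. So

$$\lambda_0-\lambda(\tau)\le\tau\|F\|_1^2\int\coth(s/2)\,d\mu(s),$$

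and the integral is finite because $\alpha>1$. The monotone ratio $G(\tau)/\tau$ thus has a finite limit at 0.

Let $\eta=2$, and put $\ell=\ln(1/\tau)$. With $N=\lceil\ell^2/\tau\rceil$, inequality (12) gives $\lambda(\tau)\le\|H_0^{(N)}\|+2\pi e^{-2\ell}$.

For a lower bound, take $N=\lfloor1/(\tau\ell^6)\rfloor$. For $i,j<N$, the range $s<\tau\ell^3$ contributes a fraction at most $2\ell^{-3}$ of the integral defining $H_0(i,j)$. Outside this range, $\tau\coth(s/2)\le\tau+2\ell^{-3}$. Hence $\lambda(\tau)\ge(1-O(\ell^{-3}))\|H_0^{(N)}\|$. Both choices of $N$ have $\ln N\sim\ell$, so (13) completes the proof. ∎

### B. Preliminary Estimates

For the rest of this section, put

$$L=\tfrac12\ln P,\qquad\tau=\frac{L^2}{\pi^2k},$$

and consider any sequence of pairs $(k,P)$ along which

$$L\to\infty,\qquad k/L\to\infty,\qquad\ln k=o(L).\tag{14}$$

Inequalities are asserted sufficiently far along the sequence. The letter $c$ denotes positive constants, which may depend on $\eta$ and on parameters declared fixed, and may change from line to line. Fixed powers of $k$ are $e^{o(L)}$. Since $\tau=o(L)$, Lemma 1 gives $\lambda(\theta\tau)=e^{o(L)}$ for every fixed $\theta>0$.

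Let $r=\lceil L/\sqrt{\ln(k/L)}\rceil$. For every fixed $\delta_0>0$,

$$r=o(L),\qquad\left(\frac{r+\alpha}{\delta_0k}\right)^r\le e^{-3L}.\tag{15}$$

We first check that a starter exists. Let $b$ be the coefficient vector of $(1-z)^r$. By (11),

$$\phi_b(1)\ge2^{-r}\mu([\ln2,\infty))=e^{o(L)}.$$

Using $1-e^{-s}\le s$ and the symmetry of $b$, its field at distance $D$ from $[-r,0]$ has modulus at most $((r+\alpha)/D)^rD^{-\alpha}$. Every point of $\mathcal O$ has $D\ge k/2$, so $\Lambda(b)=O(e^{-6L})$. As $\gamma_k(1+\gamma_k)=O(e^{4L})$, condition (7) holds. Thus (8) applies, and it remains to estimate $\gamma_k$.

The next lemma passes from integer points to real points.

*Lemma 2:* Fix $\delta_0>0$. Let $\psi(x)=\sum_{j\in J}\psi_j|x-j|^{-\alpha}$, where $J\subset\mathbb Z$ and the real coefficients satisfy $\sum\psi_j^2\le1$. Suppose that $\operatorname{dist}(x,J)\ge\delta_0k$ and that $|\psi|\le\epsilon$ at $\lfloor x\rfloor,\dots,\lfloor x\rfloor+r-1$. Then $|\psi(x)|\le2^r\epsilon+e^{-3L}$.

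*Proof:* Put $t=x-\lfloor x\rfloor$. Newton's interpolation formula, with forward differences $\Delta^m$, gives

$$\psi(x)=\sum_{m<r}\binom tm\Delta^m\psi(\lfloor x\rfloor)+\binom tr\psi^{(r)}(\xi)$$

for some $\xi$ within distance $r$ of $x$. All the binomial coefficients have modulus at most 1, and $|\Delta^m\psi(\lfloor x\rfloor)|\le2^m\epsilon$. By the Cauchy–Schwarz inequality, $|\psi^{(r)}(\xi)|\le(2(r+\alpha)/(\delta_0k))^r$. Now apply (15). ∎

After reflection and scaling by $k$, the transmitters of a beam occupy $[0,1]$, and the nodes that it disturbs occupy the real points with $|z|\ge1$. We separate these sets slightly. For $q>1$, let $\omega_q$ be the continuous function on the Riemann sphere that is 0 on $[0,1]$, is 1 on $\{z\in\mathbb R:|z|\ge q\}\cup\{\infty\}$, and is harmonic elsewhere. Put

$$\kappa=\frac{2\sqrt2}{\pi},\qquad\text{so that}\qquad\frac{\kappa^2L^2}{k}=8\tau.\tag{16}$$

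*Lemma 3:* For every $\epsilon\in(0,1)$ there are $q\in(1,1+\epsilon)$ and $d\in(0,1)$ such that

(a) $\omega_q(w^2)\le(1+\epsilon)\kappa|\operatorname{Im}w|$ whenever $|w|\le d$;

(b) $\omega_q(w^2)\ge(1-\epsilon)\kappa|\operatorname{Im}w|$ whenever $|\operatorname{Im}w|\le d$.

*Proof:* By symmetry, we may take $w$ in the first quadrant. Define

$$\Phi(w)=\kappa_q\int_0^w\frac{q\,dt}{\sqrt{(1-t^2)(q^2-t^4)}},\qquad\frac1{\kappa_q}=\int_0^{\sqrt q}\frac{q\,dt}{\sqrt{(1+t^2)(q^2-t^4)}}.$$

As a function of $z=w^2$, this is the Schwarz–Christoffel map of the upper half-plane onto a rectangle of height 1. It sends $[0,1]$ to the bottom side and the real points with $|z|\ge q$ to the top side. Reflection in the two vertical sides shows that $\omega_q(w^2)=\operatorname{Im}\Phi(w)$. As $q\downarrow1$,

$$\frac1{\kappa_q}\to\int_0^1\frac{dt}{(1+t^2)\sqrt{1-t^2}}=\frac{\pi}{2\sqrt2}=\frac1\kappa.$$

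Near 0 we have $\Phi'(w)=\kappa_q(1+O(|w|^2))$, and $\Phi$ is real on the real axis. Integrating vertically gives $\operatorname{Im}\Phi(w)=\kappa_q(1+O(|w|^2))\operatorname{Im}w$. For suitable $q$ and $d$, this proves (a), and it proves (b) when $\operatorname{Re}w\le\operatorname{Im}w$.

If $\operatorname{Re}w\ge\operatorname{Im}w>0$, then $1-w^2$ and $q^2-w^4$ both have arguments in $[-\pi,0]$. So $\operatorname{Im}\Phi'(w)\ge0$, and $\operatorname{Im}\Phi$ is nondecreasing as $w$ moves to the right. This proves (b) in the remaining case. ∎

### C. Upper Bound

We show that a beam with small leakage is nearly divisible by $\Theta_{\theta\tau}$ for any fixed $\theta<1$. By (11), this limits its signal.

Fix $0<\theta<\theta_1<1$. Take $q$ and $d$ from Lemma 3 with $(1-\epsilon)^2=\theta_1$. Let $a$ be a unit vector attaining (5), and let $A$ be its polynomial. Our aim is to prove

$$\sqrt{\gamma_k/P}\le\lambda(\theta\tau)+e^{-cL}.\tag{17}$$

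This is immediate if $P\Lambda(a)\ge\pi^2/\lambda(\theta\tau)^2$, because $S(a)\le\pi^2$. So we may assume that $\Lambda(a)\le e^{-2L+o(L)}$.

*1) The field on a parabola.* Lemma 2 gives $|\phi_a(x)|\le e^{-L+o(L)}$ for all real $|x|\ge qk$. For complex $x\notin(-\infty,0]$, define with principal branches

$$\phi(x)=\sum_na_n(x+n)^{-\alpha}=x^{-\alpha}\sum_na_n(1+n/x)^{-\alpha}.$$

The last sum is analytic outside $[-k+1,0]$. Hence $\ln|\phi|$ extends subharmonically to the complement of this segment, and it agrees with $\ln|\phi_a|$ at real points.

Consider $\ln|\phi(x)|+L\omega_q(-x/k)$ on the set of points at distance more than 1 from $[-k,0]$, with the real rays $|x|\ge qk$ removed. It is subharmonic there, and it tends to $-\infty$ at infinity. It is at most $o(L)$ on the rays. It is also at most $o(L)$ on the inner boundary, where $|\phi|\le\sqrt k$ and $\omega_q(-x/k)=o(1)$. By the maximum principle, it is at most $o(L)$ throughout.

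Put $y=d\sqrt k$ and $B=\sqrt{\theta_1}\,\kappa dL$. The parabola $\Pi=\{(y+it)^2:t\in\mathbb R\}$ has distance $y^2$ from $(-\infty,0]$. Lemma 3(b) therefore gives

$$|\phi(x)|\le e^{-B+o(L)},\qquad x\in\Pi.\tag{18}$$

*2) The polynomial near $z=1$.* Hankel's integral for $1/\Gamma$, applied term by term, gives

$$\frac{s^{\alpha-1}}{\Gamma(\alpha)}A(e^{-s})=\frac1{2\pi i}\int_\Pi e^{sx}\phi(x)\,dx.$$

This holds for $s>0$, and by analytic continuation for $\sigma=\operatorname{Re}s>0$. On $\Pi$,

$$\operatorname{Re}(sx)=\frac{y^2}{\operatorname{Re}(1/s)}-\sigma\Big(t+\frac{y\operatorname{Im}s}{\sigma}\Big)^2.$$

If $k^{-2}\le\sigma\le|s|\le1$, the Gaussian integral in $t$ and the factor $s^{1-\alpha}$ contribute at most a fixed power of $k$. For such $s$, (18) gives

$$\ln|A(e^{-s})|\le-B+\frac{y^2}{\operatorname{Re}(1/s)}+o(L).\tag{19}$$

Put $W=4y^2/B$. This is a constant multiple of $k/L$, and $\theta_1\tau W=B/2$ by (16). The closure $\mathcal D$ of $\{z:\operatorname{Re}u(z)\ge W\}$ is a disc of radius $1/(W+1)$, internally tangent to the unit circle at 1. Let $\mathcal D'$ be the concentric disc whose radius is smaller by the factor $1-1/k$.

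Each point of $\mathcal D'$ is $e^{-s}$ with $\sigma\ge k^{-2}$ and $|s|=o(1)$. Since $\coth(s/2)=2/s+O(|s|)$, it satisfies $\operatorname{Re}(2/s)\ge W-1$. Thus (19) gives $\ln|A|\le-B/2+o(L)$ on $\mathcal D'$.

As $A$ has degree less than $k$, its maximum on $\mathcal D$ is at most $(1-1/k)^{-(k-1)}\le e$ times its maximum on $\mathcal D'$. Therefore

$$\max_{\mathcal D}|A|\le e^{-\theta_1\tau W+o(L)}.\tag{20}$$

*3) Division.* By the Paley–Wiener theorem [14], the relation

$$\frac{\sqrt2}{u+1}A\Big(\frac{u-1}{u+1}\Big)=\int_0^\infty h(\xi)e^{-\xi u}\,d\xi,\qquad\operatorname{Re}u>0,$$

defines a unitary map $A\mapsto h$ from $\mathcal H^2$ onto $L^2(0,\infty)$. It turns multiplication by $\Theta_{\theta\tau}$ into translation by $\theta\tau$. Plancherel's identity on the line $\operatorname{Re}u=W$ gives

$$\int_0^\infty|h(\xi)|^2e^{-2W\xi}\,d\xi\le\max_{\mathcal D}|A|^2.$$

By (20), the restriction of $h$ to $(0,\theta\tau)$ has norm at most $e^{-(\theta_1-\theta)\tau W+o(L)}\le e^{-cL}$. Splitting $h$ at $\theta\tau$, we obtain

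$$A=\Theta_{\theta\tau}F+E,\qquad\|F\|\le1,\qquad\|E\|\le e^{-cL}.$$

Now (11) gives $\sqrt{S(a)}\le\|H_0A\|\le\lambda(\theta\tau)+\pi\|E\|$. This proves (17).

### D. Beam Construction

Fix $\theta>\theta_1>1$. We construct a beam that shows

$$\sqrt{\gamma_k/P}\ge\lambda(\theta\tau)-e^{-cL}.\tag{21}$$

We start from a trial beam with the right signal. We then show, by duality, that an exponentially small correction makes its leakage negligible.

Take $q$ and $d$ from Lemma 3 with $(1+\epsilon)^3\le\theta_1$. Put $\nu=d^2/(10q)$, $N=\lfloor\nu k\rfloor$ and $\delta=3L/N$.

*1) The trial beam.* Let $F$ be a nonnegative unit eigenvector for the largest eigenvalue of $H^{(N)}_{\theta\tau}$. Since $\tau N$ is of order $L^2$, (12) gives $\|H_{\theta\tau}F\|\ge\lambda(\theta\tau)-e^{-cL}$. Define

$$V(z)=F(z)\,\Theta_{\theta\tau}(e^{-\delta}z)=\sum_{n\ge0}v_nz^n.$$

Then $\|V\|\le1$. The function $\Theta_{\theta\tau}$ is decreasing on $[0,1)$, so (11) gives $H_0V\ge H_{\theta\tau}F\ge0$ entry by entry.

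The $n$th coefficient of $\Theta_{\theta\tau}(e^{-\delta}z)$ has modulus at most $e^{-\delta n}$, and $\|F\|_1\le\sqrt N$. Hence

$$\sum_{n\ge2N}|v_n|\le\frac{\sqrt N\,e^{-3L}}{1-e^{-\delta}}\le e^{-2L}.\tag{22}$$

The trial beam is $a^0=(v_0,\dots,v_{2N-1},0,\dots,0)\in\mathbb R^k$. It satisfies

$$\|a^0\|\le1,\qquad\|H_0a^0\|\ge\lambda(\theta\tau)-e^{-cL}.\tag{23}$$

*2) The dual functions.* Let $K:\mathbb R^k\to\ell^2(\mathcal O)$ map a beam to its field on $\mathcal O$, so that $\Lambda(a)=\|Ka\|^2$. For real $\zeta\in\ell^2(\mathcal O)$, we have $K^*\zeta=(f(0),\dots,f(k-1))$, where

$$f(z)=\sum_{x\ge k+1}\zeta_x(x+z)^{-\alpha}+\sum_{x\le-k}\zeta_x(-x-z)^{-\alpha}.$$

This function is analytic outside the real rays $|z|\ge k$. Suppose that

$$\|K^*\zeta\|\le1,\qquad\|\zeta\|\le e^L.\tag{24}$$

Lemma 2, applied to $e^{-L}f$, gives $|f|\le e^{o(L)}$ on $[0,k/q]$. At distance at least 1 from the rays, the Cauchy–Schwarz inequality gives $|f|=O(e^L)$.

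Consider $\ln|f(z)|-L\omega_q(qz/k)$ on the set of points at distance more than 1 from the rays, with $[0,k/q]$ removed. It is subharmonic and bounded above. By the uniform continuity of $\omega_q$, it is at most $o(L)$ at every finite boundary point. The extended maximum principle [13] shows that it is at most $o(L)$ throughout. Lemma 3(a) and (16) now give

$$\ln|f(w^2)|\le\sqrt{8\theta_1\tau}\,|\operatorname{Im}w|+o(L),\qquad|w|^2\le10N.\tag{25}$$

*3) The Cauchy transform of the trial beam.* Put

$$\rho(z)=\sum_{n<2N}\frac{v_n}{n-z},\qquad\beta=\sqrt{8\theta\tau},\qquad y=\epsilon_1\sqrt N,$$

where $\epsilon_1\in(0,1)$ is a small fixed number chosen below. For $\operatorname{Im}w=y$, termwise integration along the ray $s=ti\bar w$, $t>0$, gives

$$\sum_{n\ge0}\frac{v_n}{n-w^2}=\int e^{sw^2}V(e^{-s})\,ds.\tag{26}$$

Parametrize the ray by $\xi=-\operatorname{Re}(sw^2)=t|w|^2y$. Then $\operatorname{Re}s>0$, $|s|^2/\operatorname{Re}s=\xi/y^2$, and $|ds|\le d\xi$.

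In the expansion $\coth(s/2)=\sum_{m\in\mathbb Z}2/(s+2\pi im)$, every term has positive real part when $\operatorname{Re}s>0$. Therefore

$$\operatorname{Re}\coth\frac{s+\delta}2\ge\operatorname{Re}\frac2{s+\delta}\ge\frac2{|s|^2/\operatorname{Re}s+2\delta}=\frac{2y^2}{\xi+2\delta y^2}.$$

By the inequality of arithmetic and geometric means, the integrand in (26) has modulus at most

$$\sqrt N\exp\Big(-\xi-\frac{\beta^2y^2}{4(\xi+2\delta y^2)}\Big)\le\sqrt N\min\{e^{-\xi},e^{-\beta y+2\delta y^2}\}.$$

So (26) has modulus at most $\sqrt N(1+\beta y)e^{-\beta y+2\delta y^2}$.

Write $m=\sqrt{8\theta\nu}/\pi$ and $m_1=\sqrt{8\theta_1\nu}/\pi$, so that $m>m_1$. Then $\beta y=m\epsilon_1L+o(L)$ and $2\delta y^2=6\epsilon_1^2L$. Since $|n-w^2|\ge1$, we can remove the tail of the series by (22). For small $\epsilon_1$, we get

$$\ln|\rho(w^2)|\le-m_2L,\qquad|\operatorname{Im}w|=y,\tag{27}$$

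where $m_2=m\epsilon_1-7\epsilon_1^2>0$.

On the half-strip $\operatorname{Re}w\ge2\sqrt N$, $|\operatorname{Im}w|\le y$, the function $\rho(w^2)$ is analytic and has modulus at most 1. The bounded harmonic function

$$\chi(w)=\sqrt2\exp\Big(-\frac{\pi(\operatorname{Re}w-2\sqrt N)}{4y}\Big)\cos\frac{\pi\operatorname{Im}w}{4y}$$

is positive there, and it is at least 1 on the vertical end. The extended maximum principle and (27) give $\ln|\rho(w^2)|\le-m_2L(1-\chi(w))$ on the half-strip.

Let $\mathcal R$ be the rectangle $|\operatorname{Re}w|\le3\sqrt N$, $|\operatorname{Im}w|\le y$. Since $\rho(w^2)$ is even, we conclude that

$$\ln|\rho(w^2)|\le-m_2L\big(1-\sqrt2e^{-\pi/(4\epsilon_1)}\big),\qquad w\in\partial\mathcal R.\tag{28}$$

*4) The correction.* By the residue theorem,

$$\langle a^0,K^*\zeta\rangle=\sum_{n<2N}v_nf(n)=-\frac1{2\pi i}\oint_{\partial\mathcal R}\rho(w^2)f(w^2)\,w\,dw.$$

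By (25), $\ln|f(w^2)|\le m_1\epsilon_1L+o(L)$ on $\partial\mathcal R$. Because $m>m_1$, we can fix $\epsilon_1$ so small that

$$m_2\big(1-\sqrt2e^{-\pi/(4\epsilon_1)}\big)>m_1\epsilon_1.$$

Then (28) gives $|\langle a^0,K^*\zeta\rangle|\le e^{-cL}$, uniformly over all $\zeta$ satisfying (24).

It follows that the linear functional $(K^*\zeta,e^{-L}\zeta)\mapsto\langle a^0,K^*\zeta\rangle$, defined on a subspace of $\mathbb R^k\oplus\ell^2(\mathcal O)$, has norm at most $e^{-cL}$. By the Riesz representation theorem, there are $a^1\in\mathbb R^k$ and $\zeta^1\in\ell^2(\mathcal O)$, both of norm at most $e^{-cL}$, such that

$$\langle a^0,K^*\zeta\rangle=\langle a^1,K^*\zeta\rangle+e^{-L}\langle\zeta^1,\zeta\rangle\qquad\text{for all }\zeta.$$

The beam $a=a^0-a^1$ thus has $Ka=e^{-L}\zeta^1$, and so $P\Lambda(a)\le e^{-2cL}$. By (23), we also have $\|a\|\le1+e^{-cL}$ and

$$\sqrt{S(a)}\ge\|H_0a\|-\sqrt{\Lambda(a)}\ge\lambda(\theta\tau)-e^{-cL}.$$

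Substituting this beam into (5) proves (21).

### E. The Rate Gap

By (21), $\gamma_k=Pe^{o(L)}$. So (4) and (8) give

$$R_\infty-R_k=\ln\frac{\lambda_0}{\sqrt{\gamma_k/P}}+O(e^{-L}).$$

For every fixed $\theta>1$, inequalities (17) and (21) now yield

$$G(\tau/\theta)-e^{-cL}\le R_\infty-R_k\le G(\theta\tau)+e^{-cL}.$$

By concavity, $G(\theta\tau)\le\theta G(\tau)$ and $G(\tau/\theta)\ge G(\tau)/\theta$. The error terms are $o(G(\tau))$, because $G(\tau)\ge\tau\ge1/k=e^{-o(L)}$. Letting $\theta\downarrow1$ shows that $R_\infty-R_k\sim G(\tau)$. Since $R_\infty\sim L$, the same concavity bounds allow us to replace $L$ by $R_\infty$ in the definition of $\tau$. With Lemma 1, we arrive at our main result.

*Theorem 3:* Consider the model of Section II, with Gaussian inputs, a total power constraint, and a fixed $\eta\ge2$. If $P\to\infty$, $k/\ln P\to\infty$ and $\ln k/\ln P\to0$, then

$$R_\infty-R_k=(1+o(1))\,G\!\left(\frac{R_\infty^2}{\pi^2k}\right),\tag{29}$$

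where $G$ is defined by (9) and (10). In particular, within this range,

$$R_\infty-R_k\sim\begin{cases}\dfrac{R_\infty^2}{\pi^2k}&\text{if }k\ll R_\infty^2,\\[3mm] c_\eta\dfrac{R_\infty^2}{\pi^2k}&\text{if }k\gg R_\infty^2\text{ and }\eta>2,\\[3mm]\dfrac{\pi^4}{2\ln^2(k/R_\infty^2)}&\text{if }k\gg R_\infty^2\text{ and }\eta=2.\end{cases}$$

## VI. COMPARISON OF THE CODING SCHEMES

### A. The View Needed for a Given Loss

Fix a loss $\Delta>0$, and let $k_\Delta(P)$ be the least $k$ for which $R_\infty-R_k\le\Delta$. Apply Theorem 3 with $k=\lceil CR_\infty^2\rceil$, for constants $C$ on either side of $1/(\pi^2G^{-1}(\Delta))$. As $R_k$ is monotone in $k$, we obtain

$$k_\Delta(P)\sim\frac{(\ln P)^2}{4\pi^2G^{-1}(\Delta)}\qquad(P\to\infty).\tag{30}$$

For small $\Delta$, the factor $1/G^{-1}(\Delta)$ is asymptotic to $c_\eta/\Delta$ when $\eta>2$. When $\eta=2$, it is $\exp\big((1+o(1))\pi^2/\sqrt{2\Delta}\big)$. A small loss therefore requires a much larger view in free space.

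### B. Power Splitting

Suppose that all beams are nonnegative. Then $S(a)\le\pi^2\|a\|_1^2$, while the points $k<x\le2k$ alone give $\Lambda(a)\ge k(3k)^{-\eta}\|a\|_1^2$. The argument of Section IV-A applies with the maximum in (5) restricted to nonnegative vectors. So, for every $P$, the rate of power splitting on a long line is at most

$$\tfrac12\ln\big(1+3^\eta\pi^2k^{\eta-1}\big).\tag{31}$$

To keep the loss bounded, power splitting needs a view at least of order $P^{1/(\eta-1)}$. Throughout the range of Theorem 3, it achieves a vanishing fraction of $R_\infty$, while signed beams achieve a fraction tending to 1.

We can also compare the two when power is unlimited. The bound (31) is logarithmic in $k$, but signed beams give

$$\liminf_{k\to\infty}\frac1k\sup_PR_k>0.$$

Indeed, suppose that $\sup_PR_k=o(k)$ along a subsequence. The choice $L=\max\{\sqrt k,\,2\sup_PR_k\}$ satisfies (14), and Theorem 3 then gives $R_k\sim L$, a contradiction.

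### C. Low SNR

Fix $k$ and let $P\to0$. Then $(1,0,\dots,0)$ is eventually a starter, so Theorems 1 and 2 give

$$\frac{R_k}{R_\infty}\to\frac{\|H_0^{(k)}\|^2}{\lambda_0^2}.$$

In free space, two-hop coding achieves the fraction $(4+\sqrt{13})^2/(36\pi^2)\approx0.163$ of the omniscient rate. For large $k$, the fraction is $1-(1+o(1))\pi^4/\ln^2k$, by (13). The near equality seen at low SNR in [1], on five nodes with individual power constraints, thus does not extend to a long free-space line with a shared power budget.

### D. Equal Individual Power Constraints

The encoding in Section IV-B gives extra power to a number of initial nodes that does not depend on $T$. Some such freedom is necessary.

Suppose that every node is limited to power $P$, that $T\ge k+2$, and that $U_1$ has power $p>0$. Then $\mathrm{SINR}_2\le p$. Node $k+2$ receives signal power at most $(k+1)^2P$ and interference at least $p(k+1)^{-\eta}$. Multiplying the two bounds gives

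$$\min_t\mathrm{SINR}_t\le(k+1)^{1+\eta/2}\sqrt P.$$

For $k\le P^{o(1)}$, the rate (2) with Gaussian inputs is then at most $(\frac14+o(1))\ln P$. Omniscient coding still achieves $\frac12\ln(1+P)$, by using $X_i=\sqrt P\,U_i$.

## VII. CONCLUSION

We have determined the asymptotic gap between myopic and omniscient DF on a long regular line, with Gaussian inputs and a total power constraint, for high SNR and views in the range $\ln P\ll k\le P^{o(1)}$. To leading order, the gap depends on the power and the view only through $R_\infty^2/k$. A bounded loss is possible exactly when the view is at least of the order of the square of the rate. To achieve it with such a view, the relays must use their cooperation to cancel interference at the nodes that they cannot see.

The cancellation relies on the exact channel gains in (1). We have not determined the gap for irregular node placements, imperfect channel knowledge, or non-Gaussian inputs.
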